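# A Square-Root Law for Learned Sampling in Stochastic Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalization of stochastic gradient descent ascent (SGDA) when its sampling scheme is learned from the data. For smooth convex-concave losses and $T\asymp n$ steps of size $\eta\asymp n^{-1/2}$, Zhou, Lei and Kabán bound the generalization gap by $(\mathrm{KL}+\log(1/\delta))\log^2 n/\sqrt n$. We improve this to $\sqrt{(\mathrm{KL}+\log(1/\delta))/n}$ and prove a lower bound that matches it in both the divergence and the confidence level. Uniform stability alone cannot give this rate. For longer runs with $\eta T\asymp\sqrt n$, the cost of learning the sampler is the square root of the divergence per step, $\sqrt{\mathrm{KL}/T}$, up to a factor $\sqrt{\log(eT/n)}$. We also strengthen the non-smooth bound. The proofs rest on the insensitivity of SGDA to random, unbiased deletion of examples and of steps.

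## 1 INTRODUCTION

A stochastic optimizer that chooses its own sampling distribution can avoid mislabeled or atypical examples. It also gains a new way to overfit. PAC-Bayes analysis measures this freedom by the divergence $K=\mathrm{KL}(\mathbb Q\|\mathbb P)$ between the learned law $\mathbb Q$ of the index sequence and the uniform law $\mathbb P$.

Zhou et al. [2025a, Theorem 4.4] give such a bound for SGDA. For $M$-bounded, $L$-Lipschitz, convex-concave losses, it reads

$$\mathbb E_{\phi\sim\mathbb Q}[G(S,\phi)]\lesssim\Big(K+\log\frac1\delta\Big)\max\Big\{\beta\log^2n,\ \frac M{\sqrt n}\Big\}.\tag{1}$$

Here $\beta=L^2\eta(\sqrt T+T/n)$ in general, and $\beta=L^2\eta e^{\alpha^2\eta^2T}(1+T/n)$ for $\alpha$-smooth losses.

This bound becomes vacuous once $K$ or $\log(1/\delta)$ reaches $\sqrt n$. When $T=n$, discarding only $\sqrt n$ examples already uses that budget. Moreover, $K$ grows linearly with $T$ even if the sampling distribution never changes.

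We overcome these limitations with a property that uniform stability does not capture. Replacing $m$ examples can move the output $m$ times as far as replacing one. If the $m$ examples are instead deleted at random, and other weights are raised to keep the updates unbiased, the factor is only $\sqrt m$. This holds for every dataset.

The paper makes three contributions:

- In the smooth case, we prove a bound that grows as the square root of both $K/T$ and $\log(1/\delta)/n$. At the tuning of Zhou et al. it has no logarithmic overhead.
- We show that this rate is optimal, using a bounded, smooth, convex-concave loss.
- We strengthen both cases of (1) for every $T$ and $\eta$, under the same assumptions.

## 2 RELATED WORK

London [2017] placed PAC-Bayes distributions on the sampling indices of SGD. His bound has a square root on the divergence, but multiplies the data stability by $\sqrt n$. Zhou et al. [2023] removed that factor at the price of linear dependence on $K+\log(1/\delta)$. Their approach was extended to SGDA and pairwise learning [Zhou et al., 2025a,b], using stability estimates of Lei et al. [2021].

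For $\beta$-uniformly stable algorithms, Nguyen-Cung and Nguyen [2026a,b] sharpened the results of Feldman and Vondrák [2019] and Bousquet et al. [2020] to $\beta\log(1/\delta)+M\sqrt{\log(1/\delta)/n}$. Up to truncation at $M$, this is optimal in that class [Dewasurendra, 2026, Nguyen-Cung and Nguyen, 2026b]. Thus, for $\beta\asymp n^{-1/2}$, uniform stability gives no better than $\log(1/\delta)/\sqrt n$, even when $K=0$.

Our proof borrows several ideas. Dyadic hold-out decompositions come from Feldman and Vondrák [2019] and Bousquet et al. [2020]. Bounding selection bias by information is due to Russo and Zou [2016] and Xu and Raginsky [2017], and Asadi et al. [2018] combined it with chaining. Non-smooth trajectories are compared as in Bassily et al. [2020], and Farnia and Ozdaglar [2021] studied the stability of proximal minimax updates. Deleting steps is a form of Maurey's empirical method. The lower bound adapts the packing construction of Feldman [2016].

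## 3 PRELIMINARIES

Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$ take values in a standard Borel space. All functions are assumed measurable. The parameter $x=(\mathbf w,\mathbf v)$ lies in $\mathcal X=\mathcal W\times\mathcal V$, a product of closed convex subsets of Euclidean spaces, and $\Pi$ is the projection onto $\mathcal X$.

The hyperparameter is the index sequence $\phi=(i_1,\dots,i_T)\in[n]^T$. The prior $\mathbb P$ is uniform, and the posterior $\mathbb Q$ may depend on $S$ in any way.

For an evaluation loss $f$ and an output $A(S;\phi)$, set

$$\bar f(x;z)=\mathbb E_{z'\sim\mathcal D}f(x;z')-f(x;z),\qquad G(S,\phi)=\frac1n\sum_{i=1}^n\bar f(A(S;\phi);z_i).$$

Thus $G$ is the risk minus the empirical risk. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{L_r}$ for moment norms, and $\lesssim$ for inequality up to an absolute constant.

## 4 MAIN RESULTS

**Assumption 4.1** (Training loss). *For each $z$, the loss $\ell((\mathbf w,\mathbf v);z)$ is convex in $\mathbf w$, concave in $\mathbf v$, and $L$-Lipschitz in each.*

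Let $F=(\nabla_{\mathbf w}\ell,-\nabla_{\mathbf v}\ell)$, where each block has norm at most $L$. At points of non-differentiability we fix such a choice of sub- and supergradients. From a fixed $x_1\in\mathcal X$, SGDA runs

$$x_{t+1}=\Pi\big(x_t-\eta F(x_t;z_{i_t})\big).\tag{2}$$

This includes unprojected SGDA whose iterates stay in $\mathcal X$. The output is any fixed convex combination of $x_1,\dots,x_{T+1}$, such as the last or the average iterate.

**Assumption 4.2** (Evaluation loss). *The function $f$ is $2L$-Lipschitz in $x$, and $|f(x;z)-f(x;z')|\le M$ for all $x,z,z'$.*

If $0\le\ell\le M$, this covers both $f=\ell$ and $f=\max_{\mathbf v}\ell$. Zhou et al. [2025a] define their risk with the latter and estimate stability for the former.

**Definition 4.3** (Smoothness). *A loss is $\alpha$-smooth if its gradient in $x$ is $\alpha$-Lipschitz on $\mathcal X$ for every $z$.*

We use the notation

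$$\bar T=\max\{T,n\},\qquad K=\mathrm{KL}(\mathbb Q\|\mathbb P),\qquad \kappa=\frac K{\bar T},\qquad p=\log\frac e\delta,$$

$$\Gamma_0=\frac{L\eta\bar T}{\sqrt n},\qquad\Gamma_\alpha=e^{\alpha^2\eta^2T}\Gamma_0,\qquad \Psi=\min\Big\{\kappa^{1/4},\sqrt{\frac{K\log(en)}n}\Big\}+\sqrt{\frac{p\log(en)}n}.$$

**Theorem 4.4** (Generalization of SGDA). *Let Assumptions 4.1 and 4.2 hold and let $\delta\in(0,1)$. Each bound below holds with probability at least $1-\delta$ over $S$, simultaneously for all $\mathbb Q$.*

*(a) If $\ell$ and $f$ are $\alpha$-smooth, then*

$$\mathbb E_{\mathbb Q}[G]\lesssim\big(M+L\Gamma_\alpha+\alpha\Gamma_\alpha^2\big)\sqrt{\kappa\log\frac{e\bar T}n+\frac pn}.$$

*(b) If $\ell$ is $\alpha$-smooth, then*

$$\mathbb E_{\mathbb Q}[G]\lesssim M\sqrt{\kappa+p/n}+L\Gamma_\alpha\Psi.$$

*(c) Without smoothness,*

$$\mathbb E_{\mathbb Q}[G]\lesssim L^2\eta\sqrt T+M\sqrt{\kappa+p/n}+L\Gamma_0\Psi.$$

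The proof is in Appendices A and B. Applying the theorem to $-f$ gives two-sided bounds.

To compare with (1), note that

$$L\Gamma_0\Psi\lesssim L^2\eta(1+T/n)\sqrt{(K+p)\log(en)}.$$

So for every $T$ and $\eta$, parts (b) and (c) replace $K+p$ by its square root and $\log^2n$ by $\sqrt{\log(en)}$.

For constant $L,\alpha,M$, with $T\ge n$ and $\eta\asymp\sqrt n/T$, part (a) gives

$$\mathbb E_{\mathbb Q}[G]=O\Big(\sqrt{\frac KT\log\frac{eT}n+\frac pn}\Big).\tag{3}$$

The next result, proved in Appendix C, shows that (3) is optimal for $T\asymp n$. For larger $T$ it is optimal up to $\sqrt{\log(eT/n)}$.

**Theorem 4.5** (Lower bounds). *There are absolute constants $c,C>0$ with the following property. Let $T\ge n\ge C$, $\eta=\sqrt n/T$, $f=\ell$ and $A(S;\phi)=x_{T+1}$. Each statement below holds for some distribution and some convex-concave, $C$-Lipschitz, $C$-smooth loss with values in $[0,C]$.*

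*(a) Given $\kappa\in[C/n,1]$, with probability at least $1/2$ there is a posterior with $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\kappa T$ and $\mathbb E_{\mathbb Q}[G]\ge c\sqrt\kappa$.*

*(b) Given $p\in[C,cn]$, with probability at least $e^{-p}$ we have $\mathbb E_{\mathbb P}[G]\ge c\sqrt{p/n}$.*

| Setting | Reference | Rate |
|---|---|---|
| Uniform stability $n^{-1/2}$, $K=0$ | Nguyen-Cung and Nguyen [2026a,b] | $p/\sqrt n$ |
| Smooth, $T=n$ | Zhou et al. [2025a] | $(K+p)\log^2n/\sqrt n$ |
| | Theorems 4.4(a) and 4.5 | $\Theta\big(\sqrt{(K+p)/n}\big)$ |
| Non-smooth, $T=n^2$ | Zhou et al. [2025a] | $(K+p)\log^2n/\sqrt n$ |
| | Theorem 4.4(c) | $(K^{1/4}+\sqrt{p\log n})/\sqrt n$ |

Table 1: High-probability rates for constant $L,\alpha,M$, with $f=\ell$ and $\eta=\sqrt n/T$. All rates are truncated at a constant.

### 4.1 CONSEQUENCES FOR A LEARNED POSTERIOR $\mathbb Q$

Suppose step $t$ samples from $q_t$, which may depend on $S$ and on the past. For $T\ge n$, the chain rule gives

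$$\kappa=\frac1T\sum_{t=1}^T\mathbb E_{\mathbb Q}\,\mathrm{KL}(q_t\|\mathrm{unif}).$$

This is the average of the divergence penalized by the SGDA-Q algorithm of Zhou et al. [2025a].

SGDA-Q uses $q_t(i)\propto\exp(-\mathcal L_{t,i}/\nu)$ with losses $\mathcal L_{t,i}\in[0,M]$. The divergence of this distribution is $\int_0^{1/\nu}s\,\mathrm{Var}_s(\mathcal L)\,ds\le M^2/(8\nu^2)$, where $\mathrm{Var}_s$ is the variance at inverse temperature $s$. For $T\asymp n$, (3) therefore gives a gap of order $1/\nu+\sqrt{p/n}$. The same divergence estimate in (1) gives a term of order $\sqrt n\log^2n/\nu^2$.

Similarly, a sampler may inspect the data and discard any $k\le n/2$ examples. Its gap is $O(\sqrt{(k+p)/n})$ when $T\asymp n$, which vanishes at fixed confidence whenever $k=o(n)$.

## 5 CONCLUSIONS

We determined the optimal PAC-Bayes rate of smooth SGDA at its standard tuning, and showed that longer runs pay only for the divergence per step.

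Some gaps remain. We do not know whether the logarithm in (3) is needed for $T\gg n$. We claim no optimality for parts (b) and (c), whose factor $\sqrt{p\log n}$ improves on a factor $p$ only when $p\gtrsim\log n$. The smooth bounds also retain the exponential factor of (1).

## References

A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

D. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1973.

P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

F. Farnia and A. Ozdaglar. Train simultaneously, generalize better: Stability of gradient-based minimax learners. *ICML*, 2021.

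V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.

Y. Lei, Z. Yang, T. Yang, and Y. Ying. Stability and generalization of stochastic gradient methods for minimax problems. *ICML*, 2021.

B. London. A PAC-Bayesian analysis of randomized learning with application to stochastic gradient descent. *NeurIPS*, 2017.

T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026a.

T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026b.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 1976.

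D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

S. Zhou, Y. Lei, and A. Kabán. Toward better PAC-Bayes bounds for uniformly stable algorithms. *NeurIPS*, 2023.

S. Zhou, Y. Lei, and A. Kabán. Learning to sample in stochastic optimization. *UAI*, 2025a.

S. Zhou, Y. Lei, and A. Kabán. Randomized pairwise learning with adaptive sampling: A PAC-Bayes analysis. arXiv:2504.02957, 2025b.

## A APPENDIX: STABILITY OF SGDA UNDER THINNING

We treat the smooth and non-smooth cases through one condition.

**Definition A.1** (Regular field). *A field $F$ on $\mathcal X$ is $\Lambda$-regular, with $\Lambda\ge1$, if for every $z$:*

- *$\|F(x;z)\|\le\sqrt2L$ and $\langle F(x;z)-F(x';z),x-x'\rangle\ge0$ for all $x,x'$;*
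- *the map $x\mapsto x-s\eta F(x;z)$ is $\Lambda$-Lipschitz for every $s\in[0,4/3]$.*

### A.1 NON-SMOOTH CASE

**Lemma A.2.** *Under Assumption 4.1, there is a $1$-regular field $\tilde F$ such that, for all $S$ and $\phi$, the outputs of (2) with $F$ and with $\tilde F$ are within distance $4L\eta\sqrt T$.*

### A.2 SMOOTH CASE

**Lemma A.3.** *If $\ell$ is also $\alpha$-smooth, then $F$ is $e^{\alpha^2\eta^2}$-regular.*

### A.3 THINNED RUNS

Let $N_i$ be the number of occurrences of $i$ in $\phi$, and let $\mu=\bar T/n\ge1$. We first set aside indices that occur unusually often.

**Lemma A.4** (Heavy indices). *There is a set $H=H(\phi)\subseteq[n]$ such that $\mathbb E_{\mathbb P}e^{\mu|H|}\le2$ and, for every $\phi$,*

$$\sum_{i\notin H}N_i^r\lesssim n\mu^r\qquad(r=2,8).$$

Given $(S,\phi)$, draw independent labels $U_1,\dots,U_n$. The label $U_i$ is uniform on $[0,1]$ for $i\notin H$, and uniform on $(1/8,5/8]$ for $i\in H$. Also draw i.i.d. uniform labels $W_1,\dots,W_T\in[0,1]$, independent of everything else. For $k\ge0$ define

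$$\rho_k=2^{-k-3},\qquad I_k=\{i:U_i\le\rho_k\},\qquad \xi_i^{(k)}=1-\mathbb I[U_i\le\rho_k]+\tfrac13\mathbb I[U_i>1-3\rho_k],$$

$$\pi_k=\min\{1,2^kn/\bar T\},\qquad\mathcal T_k=\{t:W_t\le\pi_k\},\qquad\chi_t^{(k)}=\mathbb I[t\in\mathcal T_k]/\pi_k.$$

All weights have conditional mean one, and $\xi_i^{(k)}=1$ for $i\in H$.

Fix a $\Lambda$-regular field and let $X$ be the output of (2). Let $X_k$ be the output when the step size at time $t$ is changed to $\eta\,\xi_{i_t}^{(k)}\chi_t^{(k)}$. By construction,

$$X_k\text{ is a function of }U,\ W,\ (z_i)_{i\notin I_k}\text{ and }\phi_{\mathcal T_k}.\tag{4}$$

**Lemma A.5** (Thinning bound). *Let $\Gamma=\Lambda^T\Gamma_0$. For every $(S,\phi)$ and every $k$ with $2^k\le2n$,*

$$\big(\mathbb E_{U,W}\|X_k-X\|^8\big)^{1/8}\lesssim2^{-k/2}\Gamma.$$

### A.4 PROOFS OF THE STABILITY BOUNDS

We use two inequalities for real martingale differences $d_i$ [Burkholder, 1973]:

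$$\Big\|\sum_id_i\Big\|_{L_8}\lesssim\Big\|\Big(\sum_i\mathbb E_{i-1}d_i^2\Big)^{1/2}\Big\|_{L_8}+\Big(\sum_i\mathbb E|d_i|^8\Big)^{1/8},\tag{5}$$

$$\Big\|\max_t\Big|\sum_{i\le t}d_i\Big|\Big\|_{L_4}\lesssim\Big\|\Big(\sum_id_i^2\Big)^{1/2}\Big\|_{L_4}.\tag{6}$$

A *saddle subgradient* is a subgradient in $\mathbf w$ paired with a negated supergradient in $\mathbf v$. If $g,g'$ are saddle subgradients at $x,x'$, adding their four defining inequalities gives monotonicity: $\langle g-g',x-x'\rangle\ge0$.

*Proof of Lemma A.2.* For $x=(\mathbf w,\mathbf v)$, let $R_zx$ be the proximal point [Rockafellar, 1976]. It is the unique saddle point on $\mathcal X$ of

$$(\mathbf w',\mathbf v')\mapsto\eta\ell((\mathbf w',\mathbf v');z)+\tfrac12\|\mathbf w'-\mathbf w\|^2-\tfrac12\|\mathbf v'-\mathbf v\|^2.$$

A convex $L$-Lipschitz function extends to one on the whole space. The optimality conditions in each block therefore give $R_zx=\Pi(x-\eta g)$, for a saddle subgradient $g$ at $R_zx$ with $\|g\|\le\sqrt2L$.

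Set $\tilde F(x;z)=(x-R_zx)/\eta$, so that $\|\tilde F\|\le\sqrt2L$. Put $\Delta=x-x'$ and $r=\eta(\tilde F(x;z)-\tilde F(x';z))$. Monotonicity of saddle subgradients and of the normal cone gives $\langle r,\Delta-r\rangle\ge0$. Hence $\tilde F$ is monotone and

$$\|\Delta-sr\|^2\le\|\Delta\|^2-s(2-s)\|r\|^2\qquad(s\ge0).$$

This proves $1$-regularity.

The run with $\tilde F$ satisfies $\tilde x_{t+1}=\Pi(\tilde x_t-\eta\tilde g_t)$, where $\tilde g_t$ is a saddle subgradient at $\tilde x_{t+1}$. With $g_t=F(x_t;z_{i_t})$, monotonicity gives

$$\langle g_t-\tilde g_t,x_t-\tilde x_t\rangle\ge\langle g_t-\tilde g_t,\tilde x_{t+1}-\tilde x_t\rangle\ge-4\eta L^2.$$

Since $\|g_t-\tilde g_t\|^2\le8L^2$, we get $\|x_{t+1}-\tilde x_{t+1}\|^2\le\|x_t-\tilde x_t\|^2+16\eta^2L^2$. Summing over $t$ proves the claim. □

*Proof of Lemma A.3.* Monotonicity and smoothness bound the squared Lipschitz constant of $x\mapsto x-s\eta F(x;z)$ by $1+s^2\alpha^2\eta^2\le e^{2\alpha^2\eta^2}$. □

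*Proof of Lemma A.4.* Order the counts as $N_{(1)}\ge\dots\ge N_{(n)}$, breaking ties by index, and put $\theta_j=4\mu+\log(en/j)$. Let $h$ be the largest $j$ with $N_{(j)}>\theta_j$, or $0$ if there is none. Let $H$ consist of the first $h$ indices in this order. Then $\sum_{i\notin H}N_i^r\le\sum_j\theta_j^r\lesssim n\mu^r$.

For a fixed set $B$ of size $j$,

$$\mathbb E_{\mathbb P}\exp\Big(\sum_{i\in B}N_i\Big)=(1+(e-1)j/n)^T\le e^{2\mu j}.$$

Markov's inequality and a union bound give $\mathbb P(h=j)\le(en/j)^je^{2\mu j-j\theta_j}=e^{-2\mu j}$. Thus $\mathbb E_{\mathbb P}e^{\mu h}\le1+\sum_{j\ge1}e^{-j}<2$. □

*Proof of Lemma A.5.* Fix $(S,\phi)$, drop the index $k$, and write $F_t=F(\cdot\,;z_{i_t})$.

**Thinning the examples.** Let $y_t$ be the run with step sizes $\eta\xi_{i_t}$, and let $Y$ be its output. The vector $g_t=F_t(x_t)$ is deterministic. Put

$$D_t=\big(y_t-\eta\xi_{i_t}F_t(y_t)\big)-(x_t-\eta g_t).$$

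Regularity gives $\|D_t+\eta(\xi_{i_t}-1)g_t\|\le\Lambda\|y_t-x_t\|$. Expanding the square yields

$$\|y_{t+1}-x_{t+1}\|^2\le\|D_t\|^2\le\Lambda^2\|y_t-x_t\|^2-2\eta(\xi_{i_t}-1)\langle g_t,D_t\rangle.\tag{7}$$

Changing one weight $\xi_i$ perturbs $N_i$ steps, each by at most $2L\eta$. It therefore changes $D_t$ and $y_{t+1}$ by at most $2L\eta N_i\Lambda^t$.

Let $i=i_t\notin H$, and let $D_t'$ be $D_t$ computed with $\xi_i$ reset to $1$. Then $D_t'$ is independent of $\xi_i$, while $\mathbb E\xi_i=1$ and $\mathbb E|\xi_i-1|=2\rho$. Consequently

$$\big|\mathbb E(\xi_i-1)\langle g_t,D_t\rangle\big|=\big|\mathbb E(\xi_i-1)\langle g_t,D_t-D_t'\rangle\big|\le8\rho L^2\eta N_i\Lambda^t.$$

For $i_t\in H$, the last term of (7) vanishes. Unrolling (7) and using Lemma A.4 gives

$$\max_t\mathbb E\|y_t-x_t\|^2\le16\rho L^2\eta^2\Lambda^{2T}\sum_{i\notin H}N_i^2\lesssim\rho\Gamma^2.$$

Hence $\mathbb E\|Y-X\|\lesssim\sqrt\rho\,\Gamma$.

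As a function of $(\xi_i)_{i\notin H}$, the distance $\|Y-X\|$ has bounded differences $c_i=2L\eta N_i\Lambda^T$. Two independent copies of $\xi_i$ differ with probability at most $8\rho$. By Jensen's inequality, the Doob martingale differences thus satisfy $\mathbb E_{i-1}|d_i|^r\le8\rho c_i^r$ for $r=2,8$. Since $\rho n\ge1/16$, (5) and Lemma A.4 give

$$\big(\mathbb E\|Y-X\|^8\big)^{1/8}\lesssim\frac\Gamma{\sqrt n}\big((\rho n)^{1/2}+(\rho n)^{1/8}\big)\lesssim\sqrt\rho\,\Gamma.$$

**Thinning the steps.** If $\pi=1$, then $X_k=Y$ and we are done. Otherwise $\bar T=T$ and $\pi T=2^kn$. Condition on $U$, let $u_t$ be the run with step sizes $\eta\xi_{i_t}\chi_t$, and put $\Delta_t=u_t-y_t$. Monotonicity gives

$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-2\eta\xi_{i_t}(\chi_t-1)\langle F_t(y_t),\Delta_t\rangle+4\eta^2L^2(\chi_t+1)^2.$$

The middle terms are martingale differences. Let $\Delta_*=\max_t\|\Delta_t\|$ and $Z=\sum_t(\chi_t+1)^2$. By (6) and Hölder's inequality,

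$$\|\Delta_*\|_{L_8}^2\lesssim L\eta\|\Delta_*\|_{L_8}\|Z\|_{L_4}^{1/2}+L^2\eta^2\|Z\|_{L_4}.$$

We have $Z\le2T+2|\mathcal T_k|/\pi^2$, and $|\mathcal T_k|$ is binomial with mean $\pi T\ge1$. So $\|Z\|_{L_4}\lesssim T/\pi$, and

$$\|\Delta_*\|_{L_8}\lesssim L\eta\sqrt{T/\pi}\le2^{-k/2}\Gamma.$$

The triangle inequality finishes the proof. □

## B APPENDIX: PROOF OF THE GENERALIZATION BOUNDS

We first prove a bound in expectation that allows the law of $S$ to differ from $\mathcal D^n$. The function $\bar f$ is still centered under $\mathcal D$. We write $\mathsf D(Y\mid\mathcal F)$ for the expected KL divergence of the conditional law of $Y$ from its reference law. The reference is a power of $\mathcal D$ for examples, and is uniform for indices.

**Proposition B.1.** *Let $p\ge1$, $K\ge0$ and $\kappa=K/\bar T$. Suppose $(S,\phi)$ has any joint law with $\mathsf D(S)\le p$ and $\mathsf D(\phi\mid S)\le K$. Then $\mathbb E[G]$ obeys the three bounds of Theorem 4.4, under their respective assumptions.*

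We may assume $K\ge1$, because each bound at $K=1$ is within a constant factor of its value at $K=0$. We may also assume $\kappa\le1$, because $G\le M$.

Draw the labels of Appendix A.3, and define

$$B_k=I_k\setminus I_{k+1},\qquad\mathcal G_k=\sigma\big(U,(z_i)_{i\notin I_k}\big),\qquad\mathcal F_k=\mathcal G_k\vee\sigma(W,\phi_{\mathcal T_k}).$$

The sets $I_k$ decrease and the sets $\mathcal T_k$ increase. By (4), the outputs $X_0,\dots,X_k$ are therefore $\mathcal F_k$-measurable. The block $B_k$ serves as a hold-out set for them.

### B.1 INFORMATION ABOUT THE HOLD-OUT SETS

We repeatedly use the Donsker–Varadhan inequality $\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^g$.

**Lemma B.2** (Information budget). *We have $\mathsf D(z_{B_k}\mid\mathcal F_k)=p_k+J_k$ for nonnegative numbers satisfying*

$$\sum_kp_k\lesssim p+n\kappa,\qquad\sum_kJ_k/\pi_k\lesssim K.$$

*Proof.* Lemma A.4 and Donsker–Varadhan give

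$$\mathbb E|H|\le n\kappa+1.\tag{8}$$

Given $(S,\phi)$, the law of $U$ has divergence $|H|\log2$ from the uniform law on $[0,1]^n$. So the mutual information $I(S,\phi;U)$ is at most $n\kappa+1$. It follows that

$$\mathsf D(S\mid U)\le p+n\kappa+1,\qquad\mathsf D(\phi\mid S,U)\le K+n\kappa+1\le3K.$$

Set $p_k=\mathsf D(z_{B_k}\mid\mathcal G_k)$ and $J_k=I(z_{B_k};\phi_{\mathcal T_k}\mid\mathcal G_k,W)$. Since $W$ is independent of $(S,\phi,U)$, these sum to $\mathsf D(z_{B_k}\mid\mathcal F_k)$. Since $\mathcal G_{k+1}=\mathcal G_k\vee\sigma(z_{B_k})$, the chain rule gives $\sum_kp_k\le\mathsf D(S\mid U)$.

For $\pi\in(0,1]$, define

$$h_k(\pi)=\pi^{-1}\,\mathsf D\big(\phi_{\{t:W_t\le\pi\}}\mid\mathcal G_k,W\big).$$

Then $J_k/\pi_k=h_{k+1}(\pi_k)-h_k(\pi_k)$.

Each $h_k$ is nondecreasing, by the following form of the Han–Shearer inequality. For fixed sets $\mathcal T'\subseteq\mathcal T$, the chain rule and convexity of KL give

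$$\mathsf D(\phi_{\mathcal T'}\mid\mathcal G_k)\le\sum_{t\in\mathcal T'}\mathsf D\big(i_t\mid\mathcal G_k,\phi_{\mathcal T\cap[t-1]}\big).$$

If $\mathcal T'$ retains each element of $\mathcal T$ with probability $s$, the right side has mean $s\,\mathsf D(\phi_{\mathcal T}\mid\mathcal G_k)$. Hence $h_k(s\pi)\le h_k(\pi)$.

Because $\pi_k\le\pi_{k+1}$, for every $m$ we obtain

$$\sum_{k=0}^m\frac{J_k}{\pi_k}\le\sum_{k=0}^m\big(h_{k+1}(\pi_{k+1})-h_k(\pi_k)\big)\le h_{m+1}(1)\le\mathsf D(\phi\mid S,U)\le3K.\qquad\square$$

**Lemma B.3** (Hold-out bound). *Let $g$ be an $\mathcal F_k$-measurable random function from examples to a Euclidean space. Suppose $\mathbb E_{z\sim\mathcal D}g(z)=0$ and $\sup_z\|g(z)\|\le a$, where $a$ is $\mathcal F_k$-measurable. If $g$ is scalar, then*

$$\mathbb E\sum_{i\in B_k}g(z_i)\le\sqrt{2(p_k+J_k)\,\mathbb E[|B_k|a^2]}.\tag{9}$$

*In general, for any random variable $Y\ge0$,*

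$$\mathbb E\Big[Y\Big\|\sum_{i\in B_k}g(z_i)\Big\|\Big]\lesssim\sqrt{(1+p_k+J_k)\,\mathbb E[|B_k|a^2Y^2]}.\tag{10}$$

*Proof.* Apply Donsker–Varadhan and Hoeffding's lemma conditionally on $\mathcal F_k$, and take expectations. For every $\lambda>0$, the left side of (9) is at most $(p_k+J_k)/\lambda+\lambda\mathbb E[|B_k|a^2]/2$. Optimizing $\lambda$ proves (9).

For (10), let $Z=\|\sum_{i\in B_k}g(z_i)\|^2/(|B_k|a^2)$, with $0/0=0$. Under the reference law, Hoeffding's inequality in Hilbert space [Pinelis, 1994] states that $\Pr(Z\ge s)\le2e^{-s/2}$. Thus $e^{Z/4}$ has reference mean at most $3$. Donsker–Varadhan gives $\mathbb EZ\le4(p_k+J_k+\log3)$, and Cauchy–Schwarz proves (10). □

### B.2 PROOF OF PROPOSITION B.1

For (a) and (b), use the field $F$, so that $\Gamma=\Gamma_\alpha$ by Lemma A.3. For (c), use $\tilde F$, so that $\Gamma=\Gamma_0$. By Lemma A.2, this replacement changes $G$ by $O(L^2\eta\sqrt T)$.

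Fix $m\ge0$ with $2^m\le2n$. Put $e_k=\|X-X_k\|$ and, for $k\ge1$, $d_k=\|X_k-X_{k-1}\|$. For $k\le m$, Lemma A.5 and the binomial second moment give

$$\|e_k\|_{L_8},\ \|d_k\|_{L_8}\lesssim2^{-k/2}\Gamma,\qquad\big\||I_k|\big\|_{L_2}\lesssim2^{-k}n.\tag{11}$$

**Decomposition.** Set $s_{-1}=0$ and

$$s_k(z)=\begin{cases}\bar f(X_k;z)+\langle\nabla\bar f(X_k;z),X-X_k\rangle&\text{in part (a)},\\ \bar f(X_k;z)&\text{in parts (b), (c)}.\end{cases}$$

Gradients are taken within the affine hull of $\mathcal X$, so $\|\nabla\bar f\|\le4L$. Define

$$E_k=\frac2{n\rho_k}\mathbb E\sum_{i\in B_k}(s_k-s_{k-1})(z_i),\qquad a_k=\frac1{n\rho_k}\mathbb E\sum_{i\in I_k}s_k(z_i),\qquad a_{-1}=0.$$

Condition on $S,\phi,W,\xi^{(0)},\dots,\xi^{(k)}$. This determines $I_k$ and $s_0,\dots,s_k$, and each $i\in I_k$ falls in $B_k$ or in $I_{k+1}$ with probability $1/2$ each. Using this at level $k$, and also at level $k-1$ when $k\ge1$, shows that $E_k=a_k-a_{k-1}$.

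Given $(S,\phi)$, each $i\notin H$ lies in $I_m$ with probability $\rho_m$. Hence

$$\mathbb E[G]-a_m=\frac1n\mathbb E\sum_{i\in H}\bar f(X;z_i)+\frac1{n\rho_m}\mathbb E\sum_{i\in I_m}\big(\bar f(X;z_i)-s_m(z_i)\big).$$

We have $|\bar f|\le M$ and $|\bar f(X;z)-s_m(z)|\le8Le_m$. By (8), (11) and $\kappa\le1$,

$$\mathbb E[G]\le\sum_{k=0}^mE_k+O\Big(M\sqrt{\kappa+p/n}+2^{-m/2}L\Gamma\Big).\tag{12}$$

Lemma B.2 also gives $p_0+J_0\lesssim p+n\kappa$, since $\pi_0K=n\kappa$.

**Part (a).** Take $m=\lceil\log_2n\rceil$. Apply (9) to $\bar f(X_0;\cdot)$, and apply (10) to $\nabla\bar f(X_0;\cdot)$ with $Y=e_0$. This gives

$$E_0\lesssim(M+L\Gamma)\sqrt{\kappa+p/n}.$$

For $k\ge1$, write $(s_k-s_{k-1})(z)=g_k(z)+\langle g_k'(z),X-X_k\rangle$, where

$$g_k(z)=\bar f(X_k;z)-\bar f(X_{k-1};z)-\langle\nabla\bar f(X_{k-1};z),X_k-X_{k-1}\rangle,$$

$$g_k'(z)=\nabla\bar f(X_k;z)-\nabla\bar f(X_{k-1};z).$$

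Both functions are $\mathcal F_k$-measurable and centered under $\mathcal D$. Since $\bar f$ is $2\alpha$-smooth, $|g_k|\le\alpha d_k^2$ and $\|g_k'\|\le2\alpha d_k$.

Apply (10) to $g_k$ with $Y=1$, and to $g_k'$ with $Y=e_k$. Hölder's inequality and (11) yield

$$E_k\lesssim\frac{\alpha\Gamma^2}{\sqrt n}\,2^{-k/2}\sqrt{1+p_k+J_k}.$$

Moreover,

$$\sum_{k\ge1}2^{-k}\pi_k=\sum_{k\ge1}\min\Big\{2^{-k},\frac n{\bar T}\Big\}\lesssim\frac n{\bar T}\log\frac{e\bar T}n.$$

Lemma B.2 and Cauchy–Schwarz therefore give

$$\sum_{k=1}^m2^{-k/2}\sqrt{1+p_k+J_k}\lesssim\sqrt{p+n\kappa}+\Big(K\sum_{k\ge1}2^{-k}\pi_k\Big)^{1/2}\lesssim\sqrt{p+n\kappa\log\frac{e\bar T}n}.$$

Substituting in (12) proves (a).

**Parts (b) and (c).** Now $s_k-s_{k-1}$ is itself $\mathcal F_k$-measurable and centered. It is bounded by $M$ for $k=0$ and by $4Ld_k$ for $k\ge1$. By (9) and (11),

$$E_0\lesssim M\sqrt{\kappa+p/n},\qquad E_k\lesssim L\Gamma\sqrt{(p_k+J_k)/n}\quad(k\ge1).$$

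Combining (12), Lemma B.2 and Cauchy–Schwarz gives

$$\mathbb E[G]\lesssim M\sqrt{\kappa+p/n}+L\Gamma\Big[2^{-m/2}+\sqrt{m(\kappa+p/n)}+\Big(\frac Kn\sum_{k=1}^m\pi_k\Big)^{1/2}\Big].$$

For $m=\lceil\log_2n\rceil$, the bracket is $O(\sqrt{(K+p)\log(en)/n})$.

For $m=\lceil\log_2\min\{n,\kappa^{-1/2}\}\rceil$, use $\sum_{k\le m}\pi_k\le2^{m+1}n/\bar T$ and $m\le2^m\le2\kappa^{-1/2}$. The bracket is then $O(\kappa^{1/4}+\sqrt{p\log(en)/n})$.

The better of these two choices gives $O(\Psi)$. □

### B.3 PROOF OF THEOREM 4.4

Up to absolute constants, each bound has the form $b_0+b_1\sqrt p+b_2(K)$, where $b_2$ increases continuously from $0$ to $\infty$. Let $C$ be the constant in Proposition B.1 for this form.

For $j\ge0$, define $K_j$ by $b_2(K_j)=2^jb_1\sqrt p$. Let $\mathcal E_j$ be the event that some $\mathbb Q$ with $\mathrm{KL}(\mathbb Q\|\mathbb P)\le K_j$ satisfies

$$\mathbb E_{\mathbb Q}[G]>C\big(b_0+2^{j+1}b_1\sqrt p\big).\tag{13}$$

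By continuity, it suffices to consider a countable dense set of these posteriors. So $\mathcal E_j$ is measurable, and a violating posterior $\mathbb Q_S$ can be chosen measurably.

Suppose $\Pr(\mathcal E_j)>\delta2^{-j-1}$. Draw $S$ from $\mathcal D^n$ conditioned on $\mathcal E_j$, and then draw $\phi\sim\mathbb Q_S$. This joint law has $\mathsf D(S)\le p+j\le4^jp$ and $\mathsf D(\phi\mid S)\le K_j$. Proposition B.1 then contradicts (13).

Thus, with probability at least $1-\delta$, no $\mathcal E_j$ occurs. For any $\mathbb Q$, take the least $j$ with $K\le K_j$. Then $2^jb_1\sqrt p\le b_1\sqrt p+2b_2(K)$, which proves the theorem. □

## C APPENDIX: PROOF OF THE LOWER BOUNDS

We use the standard binomial estimate that the mean $\bar b$ of $n$ fair bits satisfies

$$\Pr(\bar b\le1/2-s)\ge c_0e^{-C_0ns^2}\qquad(0\le s\le1/8),\tag{14}$$

for absolute constants $c_0>0$ and $C_0\ge1$. Part (b) of Theorem 4.5 follows by taking $\ell(x;z)=z$ for a fair bit $z$.

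For part (a), the sampler steers one parameter toward a direction on which the sample is atypical. A second parameter acts as a clock and activates the loss in that direction only near the end of the run.

**Distribution.** Put $\lambda=2200$ and $d=\lfloor n\kappa/(64\lambda^2)\rfloor$. By increasing $C$, we may assume that $d$ and $n$ exceed any given constant.

Choose $\mathcal U\subseteq\{\pm d^{-1/2}\}^d$ of size $\lfloor e^{d/16}\rfloor$ with pairwise inner products at most $1/2$. Such a set exists by a union bound, since a random pair violates the condition with probability at most $e^{-d/8}$.

An example is $z=(a,(b_u)_{u\in\mathcal U})$. Here $a$ is uniform on the $2d$ signed basis vectors of $\mathbb R^d$, the $b_u$ are fair bits, and all components are independent.

**Loss.** The parameters are $w\in\mathbb R^d$ and $y\in\mathbb C^T$. The minimizing player controls $(w,\operatorname{Re}y)$ and the maximizing player controls $\operatorname{Im}y$. Each of these three blocks lies in the centered ball of radius $2$. Define

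$$s(y)=T^{-1/2}\sum_{j=1}^T\operatorname{Re}y_j,\qquad\mathcal C_z=\{(w,s):\langle w,u\rangle+s\le7/4\text{ whenever }b_u=1\}.$$

With $\varepsilon=1/2000$, let

$$\ell=-\frac{\langle w,a\rangle}\lambda+\frac1{2\eta}\sum_{j=1}^T\operatorname{Re}\big[(1-e^{\mathrm i\eta j/T})y_j^2\big]+\frac\varepsilon2\operatorname{dist}\big((w,s(y)),\mathcal C_z\big)^2.$$

For $y_j=r+\mathrm iv$ and $\theta=\eta j/T$, the $j$-th summand equals $(1-\cos\theta)(r^2-v^2)+2rv\sin\theta$. So the second term is convex-concave and $1$-smooth. A descent-ascent step on it multiplies $y_j$ by exactly $e^{\mathrm i\eta j/T}$.

The third term is convex and $\varepsilon$-smooth. Its gradient has norm at most $3\varepsilon$, because $0\in\mathcal C_z$. After adding a constant, $\ell$ meets all the requirements of the theorem. Initialize at $w=0$ and $y_j=T^{-1/2}e^{-\mathrm i\eta j}$.

**Posterior.** Let $u^*$ minimize the sample mean $\bar b_u$, with ties broken by a fixed order. By (14) and independence over $u$, with probability at least $0.9$,

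$$1/2-\bar b_{u^*}\ge\sqrt{d/(32C_0n)}.\tag{15}$$

Put $\vartheta=\lambda\sqrt{d/n}\le\sqrt\kappa/8$, and let

$$r_i=1+\vartheta\sqrt d\,\langle u^*,a_i\rangle\in\{1-\vartheta,1+\vartheta\},\qquad q(i)=r_i\Big/\sum_jr_j.$$

The $a_i$ are independent of $u^*$. Given $u^*$, we have $\mathbb Er_i=1$ and $\mathbb E[r_ia_i]=\lambda u^*/\sqrt n$. By Chebyshev's inequality, with probability at least $0.9$ the sample means of $a_i$, $r_i$ and $r_ia_i$ are all within $10/\sqrt n$ of their expectations.

Fix a sample satisfying this and (15). Such samples have probability at least $0.8$. For large $n$,

$$\Big\|\frac{\sqrt n}\lambda\sum_iq(i)a_i-u^*\Big\|\le\frac{20}\lambda.$$

Let $w_t^0=(\eta/\lambda)\sum_{j\le t}a_{i_j}$. Under $q^{\otimes T}$, its martingale part has second moment at most $\eta^2T/\lambda^2\le\lambda^{-2}$. By Doob's maximal inequality, the event

$$\mathcal E=\Big\{\max_{t\le T}\|w_t^0-tu^*/T\|\le22/\lambda=0.01\Big\}$$

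has probability at least $3/4$. Let $\mathbb Q$ be $q^{\otimes T}$ conditioned on $\mathcal E$.

Since $|nq(i)-1|\le4\vartheta$, we have $\mathrm{KL}(q\|\mathrm{unif})\le16\vartheta^2$. Splitting the divergence of $q^{\otimes T}$ over $\mathcal E$ and its complement gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac{16\vartheta^2T+\log2}{q^{\otimes T}(\mathcal E)}\le\kappa T.$$

**Trajectory.** Fix $\phi\in\mathcal E$. Without the third loss term, the state after $t$ steps would be $(w_t^0,y_t^0)$, where $y_{t,j}^0=T^{-1/2}e^{\mathrm i\eta j(t-T)/T}$. These states lie in the domain. We have $s(y_T^0)=1$, and for $t<T$ a geometric sum gives

$$|s(y_t^0)|\le\frac1{T\sin(\eta(T-t)/(2T))}\le\frac\pi{\eta(T-t)}.$$

While $T-t\ge2\pi/\eta$, it follows that $\langle w_t^0,u\rangle+s(y_t^0)\le1.51$ for all $u$. The third term is then inactive, so it acts for at most $2\pi/\eta$ steps.

The other two terms update the state by isometries, and projection is nonexpansive. The third term therefore displaces the final state by at most $6\pi\varepsilon<0.01$. Hence the final pair $(w,s)$ is within $0.02$ of $(u^*,1)$.

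**Gap.** This pair satisfies $\langle w,u\rangle+s<7/4$ for every $u\ne u^*$. Projecting it onto the halfspace for $u^*$ subtracts a positive multiple of $(u^*,1)$. This preserves the other constraints, since $\langle u^*,u\rangle+1\ge0$.

The third loss term is therefore exactly $\zeta b_{u^*}$ for every example, where

$$\zeta=\frac\varepsilon4\big(\langle w,u^*\rangle+s-7/4\big)^2\ge\frac\varepsilon{100}.$$

The second term does not depend on the example. The first contributes at most $20/(\lambda\sqrt n)$ to the absolute gap. By (15), for every $\phi\in\mathcal E$,

$$G(S,\phi)\ge\frac\varepsilon{100}\sqrt{\frac d{32C_0n}}-\frac{20}{\lambda\sqrt n}\ge c\sqrt\kappa,$$

once $d$ exceeds an absolute constant. Averaging over $\mathbb Q$ proves part (a). □
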